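# Partial Collective Matrix Factorization and its Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial collective matrix factorization (pCMF) approximates several matrices using one shared factor and one private factor per matrix. Its least-squares problem is also the one behind the JIVE method in statistics. If everything is shared, or nothing is, the problem is solved by the singular value decomposition (SVD).

We determine how the approximability of the general problem depends on the number of matrices. The matrices are real and fully observed, and the ranks are part of the input. For two matrices, three SVDs attain at most twice the optimal squared error, but some constant factor larger than one is NP-hard to attain. This holds even for well-conditioned matrices and slightly relaxed ranks. For three or more matrices, with the ranks kept as prescribed, it is NP-hard to attain any factor polynomial in the dimension, even when the entries are polynomially bounded integers.

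## Introduction

Collective matrix factorization (CMF) (Singh and Gordon 2008) explains matrices $X_1,\dots,X_m$ that have the same $n$ rows by a common factor. Building on (Klami, Bouchard, and Tripathi 2014), Lan et al. (2016) formalized partial CMF, which fits

$$X_t\approx \bar DP_t+\tilde D_tQ_t,\qquad t=1,\dots,m. \tag{1}$$

Here $\bar D\in\mathbb R^{n\times c}$ is shared and $\tilde D_t\in\mathbb R^{n\times k_t}$ is private. Their analysis assumes that a good factorization has been found, and their algorithm searches for one by alternating minimization. They treat two matrices and expect the extension to more to be easy.

Least-squares fitting of (1) is also the JIVE problem (Lock et al. 2013), a standard tool for integrating data sources. Existing approaches include alternating methods (Lock et al. 2013; Gaynanova and Li 2019), spectral methods (Feng et al. 2018) with guarantees under noise models (Yang and Ma 2025), and convex penalties (Yi, Wong, and Gaynanova 2022). These leave a basic question open. Full sharing and no sharing are both solved by the theorem of Eckart and Young (1936). Can the best partially shared factorization be computed, or at least approximated?

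In this paper we answer this question for every fixed number of matrices, assuming P ≠ NP.

| Number of matrices | Best polynomial-time factor for the squared error |
|---|---|
| one | $1$ (Eckart–Young) |
| two | a constant greater than $1$ and at most $2$ |
| three or more | no polynomial in $n$ |

To our knowledge, no hardness result was known for any fixed number of fully observed matrices. The closest results encode a hard instance in structure that is absent here: arbitrary weights or missing entries (Gillis and Glineur 2011; Hardt et al. 2014), a growing number of groups in fair PCA (Tantipongpipat et al. 2019), or a general quadratic objective on the Grassmannian (Lai, Lim, and Ye 2024).

Technically, the factor $2$ follows from the truncation argument familiar from the higher-order SVD (De Lathauwer, De Moor, and Vandewalle 2000), and the work lies in the lower bounds. For two matrices we obtain Max-Cut as a second-order perturbation term, in the spirit of (Kempe, Kitaev, and Regev 2006). We keep the gap constant by using property (T), as in constructions of dimension expanders and quantum expanders (Lubotzky and Zelmanov 2008; Harrow 2008). For three matrices we show that rescaling rows and columns imitates a rich linear space of missing data. This step packs many matrices into a few, an idea that goes back to (Gelfand and Ponomarev 1969).

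Section two fixes notation and quotes the results we use. Section three states the main result, section four proves it, and section five concludes.

## Preliminaries

We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\sigma_j$ for the $j$-th largest singular value. Let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $[A,B]=AB-BA$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. A *reflection* is a symmetric orthogonal matrix. We assume $c+k_t\le n$ throughout.

**Definition 1.** *Matrices $Y_1,\dots,Y_m$ admit a $(c,k_1,\dots,k_m)$-factorization if $Y_t=\bar DP_t+\tilde D_tQ_t$ for all $t$, where $\bar D$ has $c$ columns and $\tilde D_t$ has $k_t$ columns. The error of the factorization is $\sum_t\|X_t-Y_t\|_F^2$. Its minimum is denoted* OPT.

Replacing each $Y_t$ by $RY_tS_t$, with $R$ and $S_t$ invertible, preserves the existence of such a factorization. JIVE also requires $\bar D^\top\tilde D_t=0$, which can always be arranged without changing $Y_t$. Optimizing over the loadings gives the following description.

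**Fact 2.** OPT *is the minimum of $\sum_t\operatorname{tr}\big(X_tX_t^\top(I-\Pi_{V_t})\big)$ over subspaces $V_t$ of dimension $c+k_t$ that contain a common subspace of dimension $c$.*

### Results quoted from the literature

**(Q1)** For a graph with $\nu$ vertices and edge set $\mathcal E$, let
$$e^*=\min_{x\in\{\pm1\}^\nu}\sum_{ij\in\mathcal E}x_ix_j.$$
There is a constant $\gamma>0$ such that estimating $e^*$ within $\gamma\nu$ is NP-hard on 3-regular graphs. This is the inapproximability of Max-Cut on such graphs (Berman and Karpinski 1999).

**(Q2)** Given a $0/1$ matrix $A$, it is NP-hard to decide whether $Ax=\mathbf 1$ has a $0/1$ solution. This is Exact Cover (Karp 1972).

**(Q3)** Let $g_1,\dots,g_6$ be the elementary matrices $I+e_ie_j^\top$, $i\ne j$, in $SL_3(\mathbb Z)$. There is an absolute constant $\kappa$ with the following property. In every finite-dimensional orthogonal representation of $SL_3(\mathbb Z)$, each vector $\xi$ lies within distance $\kappa\max_l\|g_l\xi-\xi\|$ of the invariant vectors. This follows from Kazhdan's property (T); see (Bekka, de la Harpe, and Valette 2008).

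## Main Result

**Theorem 3.** *Let the matrices be fully observed, and let $c,k_1,\dots,k_m$ be part of the input.*

*(i) For $m=2$, three truncated SVDs give a factorization with error at most $2\,\mathrm{OPT}$.*

*(ii) There is an absolute constant $\epsilon_0>0$ such that, for $m=2$, it is NP-hard to find a factorization with error at most $(1+\epsilon_0)\mathrm{OPT}$. This holds even when $k_1=k_2$, the inputs are square rational matrices with singular values in $[1/2,2]$, and the output may exceed each of $c,k_1,k_2$ by a factor $1+\epsilon_0$.*

*(iii) Fix $m\ge3$ and $a>0$. It is NP-hard to approximate* OPT *within a factor $n^a$ for integer matrices whose entries are bounded by a polynomial in $n$, of degree depending on $a$. For entries of polynomial bit length, the same holds with the factor $2^{n^a}$.*

Let us interpret the theorem. Part (ii) rules out an efficiently computable Eckart–Young solution for two matrices unless P = NP. It applies to every polynomial-time method, including alternating minimization from any efficiently chosen starting point. Parts (i) and (iii) show that adding a third matrix changes the problem qualitatively.

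The hardness also extends to the objective of Lan et al. (2016), which adds $\lambda$ times the squared Frobenius norms of all factors and loadings, for any fixed $\lambda\ge0$. To see this, multiply the input by $s$, split an optimal $Y_t$ orthogonally into shared and private parts, and factor each part by a balanced SVD. The penalized minimum then lies between $s^2\mathrm{OPT}$ and
$$s^2\mathrm{OPT}+2\lambda s(m+1)\sqrt n\,\|[X_1,\dots,X_m]\|_F.$$
For $s$ polynomial in $n$ and in the largest entry, the extra term is negligible compared with the gaps proved below.

## Justification of Theorem 3

The three parts are proved independently. Symbols introduced in a subsection are local to it.

### Bounding the error of three SVDs

Let $W$ be the leading left singular subspace of $[X_1,X_2]$ of dimension $\min\{n,c+k_1+k_2\}$. Let $Y_t$ be the SVD of $\Pi_WX_t$ truncated to rank $c+k_t$. Its columns lie in a subspace $V_t\subseteq W$ of dimension $c+k_t$. Counting dimensions gives $\dim(V_1\cap V_2)\ge c$, so $Y_1,Y_2$ admit the required factorization. The error is

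$$\|(I-\Pi_W)[X_1,X_2]\|_F^2+\sum_t\sum_{j>c+k_t}\sigma_j(\Pi_WX_t)^2 .$$

The first term is at most OPT, because every feasible pair has joint rank at most $c+k_1+k_2$. The second is at most OPT, because $\sigma_j(\Pi_WX_t)\le\sigma_j(X_t)$ and every feasible $Y_t$ has rank at most $c+k_t$. This proves (i).

### Encoding Max-Cut in two matrices

We pass from Max-Cut to pCMF through three intermediate objectives, $\phi$, $\psi$ and $\chi$. The construction uses constants $w,\epsilon,\theta,\Lambda$, chosen in this order. Constants hidden in $O(\cdot)$ may depend on parameters from earlier steps, but never on the graph or on the parameter of the current step.

Take a 3-regular graph and replace it by two disjoint copies. Then $e^*$ is attained by some $x$ with $\sum_ix_i=0$, and (Q1) still holds.

Choose a prime $p$ of polynomial size such that the projective plane over $\mathbb F_p$ has $\omega\ge2|\mathcal E|$ points. Let $h$ be the largest power of two not exceeding $\omega$, and put $N=\nu\omega$. Assign to each edge a distinct row of an $h\times h$ Hadamard matrix. Pad this row with zeros to form the diagonal of an $\omega\times\omega$ diagonal matrix $\Theta_{ij}$. Define

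$$T=\sum_{ij\in\mathcal E}(e_ie_j^\top+e_je_i^\top)\otimes\Theta_{ij}.$$

This matrix is symmetric, and $\|T\|\le3$ because the graph is 3-regular. The Hadamard rows are orthogonal, so every symmetric $\Gamma\in\mathbb R^{\nu\times\nu}$ satisfies

$$\operatorname{tr}\big((\Gamma\otimes I)T(\Gamma\otimes I)T\big)=2h\sum_{ij\in\mathcal E}\big(\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2\big). \tag{2}$$

Let $O_0=I_N$. For $1\le l\le6$, let $O_l$ be $I_\nu$ tensored with the permutation matrix of $g_l$ acting on the projective plane. Let $G$ be the antisymmetric matrix with $N\times N$ blocks, indexed by $0,\dots,8$, whose only nonzero blocks on or above the diagonal are

$$G_{l,7}=wI,\qquad G_{l,8}=wO_l\quad(0\le l\le6),\qquad G_{7,8}=T.$$

For a block-diagonal reflection $J=\operatorname{diag}(J_0,\dots,J_8)$, define

$$G_\pm=\tfrac12(G\pm JGJ),\qquad \phi(J)=\|G_+\|_F^2 .$$

Finally, put $\phi_0=\|T\|_F^2+2he^*$.

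**Lemma 4.** *Some block-diagonal reflection of trace zero has $\phi(J)=\phi_0$. Every block-diagonal reflection has $\phi(J)\ge\phi_0-O(N/w^2)-O(N/\sqrt\omega)$.*

*Proof.* Expanding by blocks gives

$$\phi(J)=\tfrac12w^2y+\|T\|_F^2+\operatorname{tr}(J_7TJ_8T),$$

where
$$y=\sum_{l=0}^6\big(\|J_l+J_7\|_F^2+\|J_lO_l+O_lJ_8\|_F^2\big).$$

For the first claim, take an optimal $x$ with zero sum. Set $J_7=J_8=\operatorname{diag}(x)\otimes I$ and $J_l=-J_7$ for $l\le6$. Then $y=0$, and (2) gives $\phi(J)=\phi_0$.

Now let $J$ be arbitrary. The terms with $l=0$ give $\|J_7-J_8\|_F=O(\sqrt y)$. The other terms then give $\|[J_7,O_l]\|_F=O(\sqrt y)$. Let $\bar J$ be the average of the conjugates of $J_7$ under the finite group generated by the $O_l$. Applying (Q3) to the conjugation action gives $\|J_7-\bar J\|_F=O(\sqrt y)$.

The group acts 2-transitively on the projective plane. Hence
$$\bar J=\Gamma\otimes(I-\Pi_{\mathbf 1})+\Gamma'\otimes\Pi_{\mathbf 1},$$
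where $\Pi_{\mathbf 1}$ projects onto the constant vectors. Since $\bar J$ is an average of reflections, $\Gamma$ and $\Gamma'$ are symmetric with norm at most one. Thus $\|\bar J-\Gamma\otimes I\|_F\le2\sqrt\nu$.

A multilinear function on $[-1,1]^\nu$ attains its minimum at a vertex, so the right side of (2) is at least $2he^*$. Replacing $J_7$ and $J_8$ by $\Gamma\otimes I$ changes the trace by $O(\sqrt N(\sqrt y+\sqrt\nu))$. Therefore

$$\phi(J)\ge\phi_0+\tfrac12w^2y-O(\sqrt{Ny})-O(N/\sqrt\omega).$$

Minimizing over $y\ge0$ proves the second claim. □

Next we remove the block-diagonal constraint. Let $B=\operatorname{diag}(0\cdot I_N,1\cdot I_N,\dots,8\cdot I_N)$. For any reflection $R$ of size $9N$, define

$$\psi(R)=\|[B,R]-\epsilon G\|_F^2 .$$

**Lemma 5.** *Let $0<\epsilon\le1$. For every block-diagonal reflection $J$ there is a reflection $R$ of the same trace with $\psi(R)\le\epsilon^2\phi(J)+O(\epsilon^3N)$. For every reflection $R$ there is a block-diagonal reflection $J$ with $\psi(R)\ge\epsilon^2\phi(J)-O(\epsilon^3N)$.*

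*Proof.* Given $J$, let $Z$ have blocks $Z_{ab}=(G_-)_{ab}/(a-b)$ for $a\ne b$ and zero diagonal blocks. Then $Z$ is symmetric, $\|Z\|=O(1)$, $JZ=-ZJ$ and $[B,Z]=G_-$. Since $(J+\epsilon Z)^2=I+\epsilon^2Z^2$, the matrix

$$R=(J+\epsilon Z)(I+\epsilon^2Z^2)^{-1/2}$$

is a reflection. Its trace is an integer that varies continuously with $\epsilon$, so it equals $\operatorname{tr}J$. In operator norm, $R=J+\epsilon Z+O(\epsilon^2)$, and hence $[B,R]-\epsilon G=-\epsilon G_++O(\epsilon^2)$. This proves the first claim.

Conversely, split a reflection $R$ into its block-diagonal part $R_d$ and the remainder $R_o$. Put $C=[B,R]$ and $J=\operatorname{sign}(R_d)$, where $\operatorname{sign}(0)=1$. If $\|C\|_F>2\epsilon\|G\|_F$, then $\psi(R)\ge\epsilon^2\|G\|_F^2\ge\epsilon^2\phi(J)$ and we are done. Otherwise $\|R_o\|_F^2\le\|C\|_F^2=O(\epsilon^2N)$.

The equation $R^2=I$ reads
$$(R_d^2-I)+(R_dR_o+R_oR_d)=-R_o^2.$$
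The two bracketed terms are the block-diagonal and off-diagonal parts of the left side. Since $\|R_o^2\|_*=\|R_o\|_F^2$, each has nuclear norm $O(\epsilon^2N)$. Also $\|J-R_d\|_*\le\|I-R_d^2\|_*$, because $\|R_d\|\le1$. Using $\|R_o\|\le2$, we obtain $\|JR_o+R_oJ\|_*=O(\epsilon^2N)$.

Block $(a,b)$ of $JC+CJ$ is $a-b$ times the same block of $JR_o+R_oJ$. Hence
$$\langle C,G_+\rangle=\tfrac12\langle C+JCJ,G\rangle=O(\epsilon^2N).$$
Finally, $\langle G,G_+\rangle=\|G_+\|_F^2$, so

$$\psi(R)\ge2\langle\epsilon G-C,\epsilon G_+\rangle-\|\epsilon G_+\|_F^2\ge\epsilon^2\phi(J)-O(\epsilon^3N).\qquad\square$$

We now express $\psi$ as a linear function of two projections. Put $n_0=9N$ and $c=n_0/2$. Reflections of trace zero are the matrices $R=2\Pi_S-I$ with $S\subseteq\mathbb R^{n_0}$ of dimension $c$. For $0<\theta\le1/16$, define

$$A=\tfrac12(I+\theta B),\qquad M_2=\tfrac4\theta B,\qquad M_1=-M_2-4\epsilon[B,G],$$

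$$\chi(S)=\operatorname{tr}(M_1\Pi_S)+\operatorname{tr}(M_2\Pi_{AS}).$$

Both $M_t$ are symmetric.

**Lemma 6.** *Uniformly in $S$, we have $\psi(2\Pi_S-I)=\chi(S)+\epsilon^2\|G\|_F^2+O(\theta N)$.*

*Proof.* Write $\Pi=\Pi_S=UU^\top$, where $U$ has orthonormal columns. Expanding $\Pi_{AS}=AU(U^\top A^2U)^{-1}U^\top A$ gives, in operator norm,

$$\Pi_{AS}=\Pi+\theta\big((I-\Pi)B\Pi+\Pi B(I-\Pi)\big)+O(\theta^2).$$

Thus $\operatorname{tr}\big(B(\Pi_{AS}-\Pi)\big)=\theta\|[B,\Pi]\|_F^2+O(\theta^2N)$. The lemma follows on comparing this with

$$\psi(2\Pi-I)=4\|[B,\Pi]\|_F^2-4\epsilon\operatorname{tr}(\Pi[B,G])+\epsilon^2\|G\|_F^2.\qquad\square$$

It remains to build the two matrices. Let $n=3n_0$ and $k_1=k_2=n_0$, and split $\mathbb R^n=E\oplus E'\oplus E''$ into three coordinate blocks of dimension $n_0$. The matrices

$$L_1=[\,I,\ 0,\ 0\,],\qquad L_2=[\,A,\ (I-A^2)^{1/2},\ 0\,]$$

have orthonormal rows. Put

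$$U_1=E'',\quad W_1=E',\qquad U_2=\ker L_2\cap(E\oplus E'),\quad W_2=E''.$$

For each $t$, the space $\mathbb R^n$ is the orthogonal sum of $U_t$, $W_t$ and the row space of $L_t$. Define

$$H_t=L_t^\top M_tL_t+\Lambda(\Pi_{W_t}-\Pi_{U_t}).$$

**Lemma 7.** *The minimum of $\sum_t\operatorname{tr}(H_t\Pi_{V_t})$ over the subspaces allowed in Fact 2 is $\min_S\chi(S)-2\Lambda n_0+O(N/\Lambda)$.*

*Proof.* We have

$$\sum_t\operatorname{tr}(H_t\Pi_{V_t})=\sum_t\operatorname{tr}(L_t^\top M_tL_t\Pi_{V_t})+\Lambda y-2\Lambda n_0, \tag{3}$$

where
$$y=\sum_t\Big(\operatorname{tr}(\Pi_{W_t}\Pi_{V_t})+\operatorname{tr}\big(\Pi_{U_t}(I-\Pi_{V_t})\big)\Big)\ge0.$$
If $S\subseteq E$ and $V_t=U_t+S$, then $y=0$ and the first sum on the right of (3) equals $\chi(S)$. This gives the upper bound.

For the lower bound, let $V_1,V_2$ contain a common $c$-dimensional subspace $S_0$. Since $E^\perp=W_1\oplus W_2$, we have $\operatorname{tr}(\Pi_{E^\perp}\Pi_{S_0})\le y$. Choose a $c$-dimensional $S\subseteq E$ containing $\Pi_ES_0$. The dimensions of $S$ and $S_0$ agree, so

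$$\operatorname{tr}\big((I-\Pi_{V_t})\Pi_S\big)\le\operatorname{tr}\big((I-\Pi_{S_0})\Pi_S\big)=\operatorname{tr}\big((I-\Pi_S)\Pi_{S_0}\big)\le y.$$

Every $x\in E$ is at distance $\|L_tx\|\ge\|x\|/2$ from $U_t$. The nonzero eigenvalues of $\Pi_{U_t}+\Pi_S$ are therefore at least $1-\sqrt3/2>1/8$. With $V_t'=U_t+S$, this gives $\Pi_{V_t'}\preceq8(\Pi_{U_t}+\Pi_S)$, and so

$$\|\Pi_{V_t}-\Pi_{V_t'}\|_F^2=2\operatorname{tr}\big((I-\Pi_{V_t})\Pi_{V_t'}\big)\le32y.$$

Consequently (3) is at least $\chi(S)-2\Lambda n_0+\Lambda y-O(\sqrt{Ny})$. Minimizing over $y$ completes the proof. □

Choose a constant $\beta\ge\max_t\|H_t\|$ and set

$$X_t=\big(I-H_t/(2\beta)\big)^{1/2}.$$

The singular values of $X_t$ lie in $[\sqrt{1/2},\sqrt{3/2}]$, so $\mathrm{OPT}\le3n$. By Fact 2, $2\beta\,\mathrm{OPT}$ differs from the minimum in Lemma 7 by a known number. We can compute the entries to precision $n^{-2}$ in polynomial time. Doing so changes OPT by $o(1)$ and keeps the singular values in $[1/2,2]$.

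Suppose an algorithm returns a factorization as in (ii), with error at most $(1+\epsilon_0)\mathrm{OPT}$. Deleting its surplus factor columns and refitting the loadings raises the error by $O(\epsilon_0n)$, since $\|X_t\|\le2$. The returned error is therefore within $O(\epsilon_0N)$ of OPT. By Lemmas 4–7 and the inequality $N/(2h)\le\nu$, it determines $e^*$ up to

$$\nu\Big(O(w^{-2})+o(1)+O(\epsilon)+\epsilon^{-2}\big(O(\theta)+O(1/\Lambda)+O(\beta\epsilon_0)\big)\Big).$$

Choose $w$ large, then $\epsilon$ small, then $\theta$ small, then $\Lambda$ large, and finally $\epsilon_0$ small. For large graphs the bound is then below $\gamma\nu$, and (Q1) proves (ii).

### Encoding Exact Cover in three matrices

We first turn Exact Cover into rank minimization over an affine space of matrices, in the manner of (Buss, Frandsen, and Shallit 1999). We then realize that space by three rescaled matrices.

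By repeating rows and adding zero columns, assume that the matrix $A$ in (Q2) is $\nu\times\nu$ with $\nu=12\rho$. Let $J=\operatorname{diag}(1,\dots,\nu)$ and $q=4\nu$. For $\Xi\in\mathbb R^{\nu\times\nu}$, define the $q\times q$ matrix

$$W(\Xi)=\operatorname{diag}\big(\Xi,\ I-\Xi,\ J\Xi-\Xi J,\ (A\Xi-I)\mathbf 1\mathbf 1^\top\big).$$

**Lemma 8.** *If $x$ is a $0/1$ solution of $Ax=\mathbf 1$, then $W(\operatorname{diag}x)$ has rank $\nu$. If $\sigma_{\nu+1}(W(\Xi))\le\delta:=1/(5\nu^2)$ for some $\Xi$, then a $0/1$ solution exists.*

*Proof.* The first claim is immediate. For the second, note that if $\Xi$ has $j$ singular values below $1/2$, then $I-\Xi$ has at least $j$ above $1/2$. The first two blocks thus supply $\nu$ singular values of size at least $1/2$, and the last two blocks must have norm at most $\delta$.

By the third block, every off-diagonal entry of $\Xi$ is at most $\delta$ in absolute value. Let $x$ be the diagonal of $\Xi$. Then $\|\Xi-\operatorname{diag}x\|\le\nu\delta$, so at most $\nu$ of the $2\nu$ numbers $|x_i|,|1-x_i|$ exceed $(\nu+1)\delta$. One number in each pair is at least $1/2$. Hence $x$ is entrywise within $(\nu+1)\delta$ of a $0/1$ vector $\hat x$.

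The fourth block now gives $\|A\hat x-\mathbf 1\|_\infty\le\delta+\nu(2\nu+1)\delta<1$. By integrality, $A\hat x=\mathbf 1$. □

The variable $\Xi$ occurs five times in $W$. We can therefore write

$$\mathcal L(\Xi):=W(\Xi)-W(0)=\sum_{i=1}^5L_i\Xi N_i^\top,$$

where $L_i,N_i\in\mathbb Z^{q\times\nu}$ have norms polynomial in $\nu$.

Let $d=12q$, and let $\tau:\mathbb R^{d\times d}\to\mathbb R^{q\times q}$ sum the twelve diagonal blocks. Define $d\times2d$ matrices

$$\pi_1=[I,0],\qquad\pi_2=[0,I],\qquad\pi_3=[-I,-I].$$

For a triple $T=(T_1,T_2,T_3)$ of $2d\times d$ matrices, put $M(T)=\sum_t\pi_tT_t$.

For subspaces $F$ and $C$, let $F\cdot C$ be the span of the matrices $fg^\top$ with $f\in F$ and $g\in C$. A *staircase* is a space $\sum_jF_j\cdot C_j$ in which the $F_j$ increase and the $C_j$ decrease. We will see that rescaling makes perturbations inside a staircase almost free. All three matrices must use the same row scaling, so their staircases must have the same increasing chain.

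**Lemma 9.** *One can construct in polynomial time three staircases*
$$\mathcal F_t=\sum_{j=1}^6Z_j\cdot C_{t,j}\subseteq\mathbb R^{2d\times d},$$
*with rational bases and a common chain $Z_1\subseteq\dots\subseteq Z_6$, that have the following properties.*

*(a) If $\Delta_t\in\mathcal F_t$ for all $t$, then $\tau(M(\Delta))=\mathcal L(\Xi)$ for some $\Xi$.*

*(b) If $\tau(M')=\mathcal L(\Xi)$, then $M'=M(\Delta)$ for some $\Delta_t\in\mathcal F_t$ with $\|\Delta_t\|_F\le\operatorname{poly}(\nu)(\|M'\|_F+\|\Xi\|_F)$.*

*Proof.* We start with three staircases that have unrelated chains, and then merge the chains.

*Step 1.* Work in $(\mathbb R^q)^6$, and let $\tau_6$ sum the six diagonal blocks of a matrix. Stack $L_1,\dots,L_5,0$ into a matrix $L$. Stack $N_1,\dots,N_5,-\sum_iN_i$ into a matrix $N$. Define $\mathcal B_t=\sum_{j=1}^6F_{t,j}\cdot C'_{t,j}$ as follows.

- $F_{1,j}$ consists of the first $j-1$ blocks, and $C'_{1,j}$ of the remaining blocks.
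- $F_{2,j}$ consists of the last $j-1$ blocks, and $C'_{2,j}$ of the remaining blocks.
- $F_{3,1}=0$ and $C'_{3,1}=\mathbb R^{6q}$.
- $F_{3,2}=\{(f,\dots,f)\}$ and $C'_{3,2}=\{(g_1,\dots,g_6):\sum_ig_i=0\}$.
- For $j\ge3$, $F_{3,j}=F_{3,2}+\operatorname{range}L$ and $C'_{3,j}=\operatorname{range}N$, which lies in $C'_{3,2}$.

Thus $\mathcal B_1$ and $\mathcal B_2$ are the strictly upper and strictly lower block triangular matrices. The map $\tau_6$ vanishes on both and on $F_{3,2}\cdot C'_{3,2}$, while $\tau_6(L\Xi N^\top)=\mathcal L(\Xi)$. So $\tau_6$ maps every $\mathcal B_t$ into the range of $\mathcal L$.

Conversely, suppose $\tau_6(M'')=\mathcal L(\Xi)$. The diagonal blocks $D_1,\dots,D_6$ of $M''-L\Xi N^\top$ sum to zero. The matrix whose six block rows all equal $[D_1,\dots,D_6]$ therefore lies in $F_{3,2}\cdot C'_{3,2}$. Subtracting it leaves an element of $\mathcal B_1+\mathcal B_2$. Hence $M''=\sum_tB_t$ with $B_t\in\mathcal B_t$.

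*Step 2.* Write $\mathbb R^d=\mathbb R^2\otimes\mathbb R^{6q}$. Let $\tau_2$ sum the two diagonal blocks, so that $\tau=\tau_6\circ\tau_2$. Take the column vectors

$$\lambda_1=(1,0),\ \lambda_2=(0,1),\ \lambda_3=(1,1),\qquad\mu_1=(0,1),\ \mu_2=(1,0),\ \mu_3=(1,-1).$$

Then $\lambda_t\perp\mu_t$, and the matrices $\lambda_t\mu_t^\top$ form a basis of the traceless $2\times2$ matrices. Define

$$\hat F_{t,j}=\lambda_t\otimes\mathbb R^{6q}+\mathbb R^2\otimes F_{t,j},\qquad C_{t,j}=\mu_t\otimes C'_{t,j},\qquad\hat{\mathcal B}_t=\sum_j\hat F_{t,j}\cdot C_{t,j}.$$

Since $\tau_2\big((\alpha\otimes f)(\mu_t\otimes g)^\top\big)=(\alpha^\top\mu_t)fg^\top$, we have $\tau_2(\hat{\mathcal B}_t)\subseteq\mathcal B_t$.

Conversely, suppose $\tau_2(M')=\sum_tB_t$ with $B_t\in\mathcal B_t$. Subtract from $M'$ the three matrices $\mu_t\mu_t^\top\otimes B_t/\|\mu_t\|^2\in\hat{\mathcal B}_t$. The remainder lies in $\ker\tau_2$, so it has the form $\sum_t\lambda_t\mu_t^\top\otimes B_t'$. Its $t$-th term lies in $\hat F_{t,1}\cdot C_{t,1}$. Hence $M'=\sum_t\hat B_t$ with $\hat B_t\in\hat{\mathcal B}_t$.

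*Step 3.* Define
$$Z_j=\{z\in\mathbb R^{2d}:\pi_tz\in\hat F_{t,j}\text{ for }t=1,2,3\}.$$
Then $\pi_t\mathcal F_t\subseteq\hat{\mathcal B}_t$, which together with Steps 1 and 2 proves (a).

The triples $(\pi_1z,\pi_2z,\pi_3z)$ are exactly the triples with sum zero, and any two of the spaces $\lambda_s\otimes\mathbb R^{6q}$ are complementary. So for each $t$ there is a linear map $\iota_t$ of norm $O(1)$ such that $\pi_t\iota_tf=f$ and $\pi_s\iota_tf\in\lambda_s\otimes\mathbb R^{6q}$ for $s\ne t$. This map sends $\hat F_{t,j}$ into $Z_j$. Taking $\Delta_t=\iota_t\hat B_t$ proves (b). The norm bound holds because $L$ and $N$ have polynomial norms, and every other operation above increases norms by at most a constant factor. □

We next connect the rank of $M(T)$ to sharing. Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the $2d\times d$ matrices $[0,I]^\top$, $[I,0]^\top$ and $[I,-I]^\top$, so that $\operatorname{range}\Lambda_t=\ker\pi_t$. Define

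$$Y_t(T)=\begin{bmatrix}I_d&0\\T_t&\Lambda_t\end{bmatrix},\qquad n=3d,\quad c=d-\rho,\quad k_1=k_2=k_3=d+\rho .$$

Call a triple of $3d\times2d$ matrices *feasible* if it admits a factorization with these ranks.

**Lemma 10.** *If $\operatorname{rank}M(T)\le\rho$, then $(Y_t(T))_t$ is feasible. Conversely, let $b\ge\max\{1,\|T_1\|,\|T_2\|,\|T_3\|\}$. If a feasible triple satisfies $\|Y_t-Y_t(T)\|\le\eta\le1/(48b^2)$ for all $t$, then $\sigma_{\rho+1}(M(T))\le216b^3\eta$.*

*Proof.* The column space of $Y_t(T)$ has dimension $2d=c+k_t$ and equals the kernel of $\Psi_t=[-\pi_tT_t,\ \pi_t]$. Also $\sum_t\Psi_t=[-M(T),\ 0]$. For $x\in\ker M(T)$, the vector $(x,\pi_1T_1x,\pi_2T_2x)$ therefore lies in all three column spaces. This proves the first claim.

For the converse, the block triangular form gives $\|v\|\le3b\|Y_t(T)v\|$ for every $v$, and hence $\|v\|\le6b\|Y_tv\|$. In particular, $Y_t$ has rank $c+k_t$. The shared factor must then span a $c$-dimensional space $S$ contained in the column space of every $Y_t$.

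Take $z=(x,u)\in S$ with $x\in\mathbb R^d$, and write $z=Y_tv_t$. Since $\|\Psi_t\|\le2b$,

$$\|\Psi_tz\|=\|\Psi_t(Y_t-Y_t(T))v_t\|\le12b^2\eta\|z\|. \tag{4}$$

The cases $t=1,2$ give $\|u\|\le2b\|x\|+\|z\|/2$, and thus $\|z\|\le6b\|x\|$. So $x$ ranges over a subspace of dimension $d-\rho$. Summing (4) over $t$ gives $\|M(T)x\|\le216b^3\eta\|x\|$ on that subspace, which proves the bound. □

It remains to choose the scalings. Extend the chains by $Z_0=0$, $Z_7=\mathbb R^{2d}$, $C_{t,0}=\mathbb R^d$ and $C_{t,7}=0$. For an integer $K\ge2$, put

$$R=\sum_{j=1}^7K^{2j}(\Pi_{Z_j}-\Pi_{Z_{j-1}}),\qquad S_t=\sum_{l=0}^6K^{-2l-1}(\Pi_{C_{t,l}}-\Pi_{C_{t,l+1}}).$$

These projections split $\mathbb R^{2d\times d}$ into orthogonal pieces indexed by $(j,l)$. The map $\Delta\mapsto R\Delta S_t$ multiplies piece $(j,l)$ by $K^{2(j-l)-1}$, and $\mathcal F_t$ is the sum of the pieces with $j\le l$. Therefore

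$$\|R\Delta S_t\|_F\le K^{-1}\|\Delta\|_F\qquad\text{for }\Delta\in\mathcal F_t, \tag{5}$$

$$\|R\Delta S_t\|_F\ge\max\big\{K\operatorname{dist}_F(\Delta,\mathcal F_t),\ K^{-11}\|\Delta\|_F\big\}\qquad\text{for all }\Delta. \tag{6}$$

Let $M_0\in\mathbb R^{d\times d}$ have $W(0)$ as its first diagonal block and zeros elsewhere. Put $T^0=(\pi_1^\top M_0,0,0)$, so that $M(T^0)=M_0$. The input matrices are

$$X_t=\begin{bmatrix}K^{100}I&0\\0&R\end{bmatrix}Y_t(T^0)\begin{bmatrix}S_t&0\\0&K^{100}I\end{bmatrix}. \tag{7}$$

They are rational and can be computed in time polynomial in $\nu$ and $\log K$. The two outer scalings preserve feasibility.

**Lemma 11.** *Let $K\ge K_0\nu^2$ for a sufficiently large absolute constant $K_0$. If $Ax=\mathbf 1$ has a $0/1$ solution, then $\mathrm{OPT}\le\operatorname{poly}(\nu)/K^2$, where the polynomial does not depend on $K$. Otherwise $\mathrm{OPT}>1$.*

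*Proof.* Suppose $x$ is a solution. By Lemma 8, the SVD of $W(\operatorname{diag}x)$ can be grouped as $\sum_{i=1}^{12}U_iV_i^\top$, with $U_i,V_i\in\mathbb R^{q\times\rho}$ of polynomial norm. Stack these into matrices $U$ and $V$. Then $UV^\top$ has rank at most $\rho$, and $\tau(UV^\top-M_0)=\mathcal L(\operatorname{diag}x)$.

Lemma 9(b) gives $\Delta_t\in\mathcal F_t$ of polynomial norm with $M(T^0+\Delta)=UV^\top$. By Lemma 10, the triple $(Y_t(T^0+\Delta))_t$ is feasible. After scaling as in (7), its error is $\sum_t\|R\Delta_tS_t\|_F^2$, and (5) gives the first claim.

Now suppose $\mathrm{OPT}\le1$. Undo the scalings on an optimal triple to obtain a feasible triple $(Y_t)_t$. Let $T_t$ be the lower left block of $Y_t$. By (6),

$$\|T_t\|\le K^{12},\qquad\|T_t-T_t^0-\Delta_t\|_F\le1/K\quad\text{for some }\Delta_t\in\mathcal F_t.$$

On the other three blocks, the scalings multiply Frobenius norms by at least $K^{87}$. Thus $\|Y_t-Y_t(T)\|\le K^{-87}$, and Lemma 10 gives $\sigma_{\rho+1}(M(T))\le216K^{-51}$.

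It follows that $M(T^0+\Delta)$ is within $O(1/K)$, in operator norm, of a matrix of rank at most $\rho$. The map $\tau$ multiplies both ranks and operator norms by at most $12$. By Lemma 9(a), $\tau(M(T^0+\Delta))=W(\Xi)$ for some $\Xi$. Therefore $\sigma_{\nu+1}(W(\Xi))=O(1/K)$, with an absolute constant. For $K_0$ large enough, Lemma 8 supplies a $0/1$ solution. □

Finally, multiply (7) by $K$ and round the entries to integers, which then have size $K^{O(1)}$. Since $\sqrt{\mathrm{OPT}}$ is the distance from the input to a fixed set, rounding changes it by $O(\nu)$. Solvable instances now have $\mathrm{OPT}\le\operatorname{poly}(\nu)$, and unsolvable instances have $\mathrm{OPT}\ge K^2/4$.

The dimension $n=144\nu$ does not depend on $K$. A sufficiently large polynomial $K$ therefore gives a gap of $n^a$, and a $K$ of sufficiently large polynomial bit length gives a gap of $2^{n^a}$. For $m>3$, append copies of $X_1$ with the same private rank, which changes OPT by a factor between $1$ and $m$. This proves (iii) and completes the proof of Theorem 3.

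## Conclusion

We classified the approximability of least-squares pCMF, and hence of JIVE, by the number of fully observed matrices, with the ranks given as input. Unless P = NP, two matrices allow a constant factor but no approximation scheme, and three matrices allow no polynomial factor.

These are worst-case results, so they do not conflict with guarantees under noise models. The best constant for two matrices remains undetermined between $1+\epsilon_0$ and $2$. Our three-matrix instances are ill-conditioned and use the prescribed ranks exactly. We do not know whether polynomial factors remain hard there when the ranks may be exceeded by a small constant fraction.
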